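\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}

\title{Measure and storage capacity of generic\\ higher-order correlations between perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All correlations up to order $m$ are prescribed between the outputs of $K$ perceptrons with independent Gaussian inputs. For $K\to\infty$ we determine the volume of the set of possible correlations to leading exponential order, and the sharp threshold $\gamma_*$ beyond which a correlation vector of length $\gamma\sqrt K$ and random direction is forbidden. For fixed $m\ge3$ the threshold is the ground state energy of the Ising $m$-spin glass. For $m\to\infty$ with $m/K\to\mu<1/2$ it is $\sqrt{2\log2-2h(\mu)}$, where $h$ is the binary entropy. If in addition $m/\log K\to\infty$, we find the exact storage capacity below the threshold: the number $a>2$ of patterns per coupling of one perceptron solves $h(1/a)=\gamma^2/2$. For $3\le m=o(K)$, almost all possible correlations have $a=2+o(1)$ and so permit no division of labour. The input dimension tends to infinity before $K$ does. No replica ansatz is used.
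\end{abstract}

\section{Introduction}

A multi-layer network stores more patterns than its hidden units could store separately, because the units share the work. This division of labour is recorded in the correlations between their outputs. Following a suggestion of Engel \cite{En}, Malzahn, Engel and Kanter \cite{MEK} proposed to prescribe these correlations and to ask how many random patterns $K$ perceptrons can then handle. They gave replica-symmetric answers, in detail for $K=2$ and $K=3$, and listed several general questions. We treat three of them for large $K$. In \cite{MEK} all correlations of one order share a common value. Here every set of at most $m$ units has its own value, and we study generic points of the resulting space.

{\it The measure of the possible correlations:}
Some combinations of correlations belong to no probability distribution, and \cite{MEK} asks for their measure. For fixed $m\ge3$, and for $m\to\infty$ with $m/K\to\mu<1/2$, we show that the allowed region has asymptotically the same radius in almost all directions. We compute this radius and show that it also gives the volume. For fixed $m$ the meaning is simple. Take the prescribed correlations as couplings of a spin glass. They determine a mean energy, which cannot lie beyond that of the ground state. In a generic direction this one condition is asymptotically sufficient.

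{\it The capacity as a function of the correlations:}
If $m/\log K\to\infty$ and $m/K\to\mu<1/2$, the capacity in a generic direction depends only on the sum of the squared correlations, through an explicit formula. It attains the counting bound of Cover \cite{Co} and of Mitchison and Durbin \cite{MiDu} at every finite load per perceptron that occurs below the threshold.

{\it The gain from division of labour:}
Every possible combination can be stored up to two patterns per coupling of a single perceptron, by fixing the internal representations in advance. For $3\le m=o(K)$ we prove that this cannot be improved, except on an exponentially small fraction of the allowed region.

The closest earlier work on the volume concerns $m=2$, where the allowed region is the cut polytope. Avis, Devroye and Deza \cite{ADD} found its volume up to a constant factor per dimension, and by \cite{Cut} it asymptotically fills the set of positive semidefinite correlation matrices. Pair correlations are thus governed by positivity, and our formula does not apply to them. General upper bounds, sharp up to a constant per dimension, are known for polytopes with few vertices \cite{BF}, and entropy thresholds for random polytopes go back to \cite{DFM}. We know of no earlier sharp result for the full set of correlations up to order $m\ge3$. On the side of the capacity, replica theory predicts that the parity machine attains the counting bound as its load diverges \cite{BHK}. Rigorous bounds are available for tree committee machines \cite{St} and for the attainable distributions of a fixed number of projections \cite{MZ}.

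Several tools are borrowed. The Hermite expansion of Gibbs averages comes from the theory of disorder chaos \cite{Ch,El}. The treatment of large $m$ is guided by the random energy model \cite{De}. The second moment in section 7 is a relative of the leftover hash lemma \cite{ILL}, combined with entropy sampling in the spirit of \cite{NZ}.

Section 2 defines the problem and states the theorems. Section 3 introduces the formalism, and section 4 derives all upper bounds. Sections 5 and 6 construct distributions with the prescribed correlations for fixed and for growing $m$. Section 7 realizes the latter by perceptrons, and section 8 concludes. The longer estimates are in three appendices.

\section{The storage problem for generic correlations}

Each of the $K$ perceptrons has $n=N/K$ couplings $J_k\in\R^n$. There are $P=\lfloor\alpha N\rfloor$ patterns with independent standard Gaussian inputs $\xi_k^i\in\R^n$. We call $a=K\alpha$ the {\it load}. The outputs are $\tau_k^i=\sgn(J_k\cdot\xi_k^i)$, where all these scalar products are required to be nonzero. As in \cite{MEK}, the desired output is $+1$ for every pattern. With $x_S=\prod_{k\in S}x_k$, the correlations are
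\[
c_S=\frac1P\sum_{i=1}^P\tau^i_S,\qquad S\subset\{1,\dots,K\},\quad 1\le|S|\le m .
\]
They form a vector in $\R^d$, $d=\sum_{j=1}^m\binom Kj$, which lies in the polytope
\[
\cP=\operatorname{conv}\{\phi(x):x\in\{\pm1\}^K\},\qquad \phi(x)=(x_S)_{1\le|S|\le m}.
\]
A load is {\it admissible} for $c\in\R^d$ if, for every $\epsilon>0$, couplings with correlations within $\epsilon$ of $c$ exist with probability tending to one as $N\to\infty$ at fixed $K$. The capacity $\alpha_c(c)$ is $1/K$ times the supremum of the admissible loads, or zero if there are none.

Let $h(t)=-t\log t-(1-t)\log(1-t)$. For independent standard Gaussians $G_S$ put
\[
H_m(x)=d_m^{-1/2}\sum_{|S|=m}G_Sx_S,\qquad d_m=\binom Km,\qquad
E_m=\lim_{K\to\infty}\frac{\E\max_xH_m(x)}{\sqrt K}.
\]
The limit exists and is given by the zero temperature Parisi formula \cite{Pa,AC}. It satisfies $0<E_m\le\sqrt{2\log2}$. We let $K\to\infty$ in one of two regimes:
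\begin{align*}
&\text{(I)}&& m\ge3\text{ fixed},&& \gamma_*=E_m;\\
&\text{(II)}&& m\to\infty,\ m/K\to\mu\in[0,1/2),&& \gamma_*=\sqrt{2\log2-2h(\mu)}.
\end{align*}
Throughout, $\theta$ is uniform on the unit sphere of $\R^d$ and $\gamma>0$ is fixed.

\begin{theorem}\label{t1}
In both regimes
\[
\vol(\cP)^{1/d}=(\gamma_*+o(1))\sqrt{2\pi eK/d}.
\]
The probability that $\gamma\sqrt K\theta\in\cP$ tends to one if $\gamma<\gamma_*$ and to zero if $\gamma>\gamma_*$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\gamma<\gamma_*$ and define $a(\gamma)>2$ by
\[
h\big(1/a(\gamma)\big)=\gamma^2/2 .
\]
In regime {\rm(II)} with $m/\log K\to\infty$,
\[
K\alpha_c(\gamma\sqrt K\theta)\longrightarrow a(\gamma)\qquad\text{in probability}.
\]
In both regimes, without this extra condition, $2\le K\alpha_c(\gamma\sqrt K\theta)\le a(\gamma)+o(1)$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{t3}
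Assume {\rm(I)}, or {\rm(II)} with $\mu=0$. For every $a>2$ there is $\delta>0$ such that, for large $K$, one has $2\le K\alpha_c(c)\le a$ on all of $\cP$ except a fraction at most $e^{-\delta d}$ of its volume.
\end{theorem}

\section{Formalism}

We write $\E_x$ for the uniform average on the cube, and $xy$ for the coordinatewise product. A distribution on the cube is described by its density $\psi$ with respect to $\E_x$. Its correlations are the Fourier coefficients $\hat\psi(S)=\E_x\psi(x)x_S$. The projection onto polynomials of degree at most $m$ is denoted by $\Pi$. For $c\in\cP$, let $D(c)$ be the least relative entropy $\E_x\psi\log\psi$ of a density with correlations $c$. For $R\ge0$ the set
\[
\cQ_R=\{c\in\cP:D(c)\le RK\}
\]
is convex and compact and contains the origin.

We represent $\theta$ as $G/|G|$ with $G$ standard Gaussian in $\R^d$, and introduce the field
\[
H(x)=\frac{G\cdot\phi(x)}{\sqrt d},\qquad \E H(x)H(y)=\kappa(xy),\qquad
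\kappa(z)=\frac1d\sum_{1\le|S|\le m}z_S .
\]
Note that $\E_z\kappa^2=1/d$. In regime (I) the difference $H-H_m$ has variance $O(1/K)$, so $\E\max|H-H_m|=O(1)$.

For a compact convex $\cQ\ni0$, let $\rad\cQ$ be the radius of the ball with the same volume. Polar coordinates and Urysohn's inequality \cite{Pi} give, respectively,
\begin{align}
\Pr(t\theta\in\cQ)&\le(\rad\cQ/t)^d,\label{polar}\\
\rad\cQ&\le\E\max_{c\in\cQ}\theta\cdot c=(1+o(1))\,\E\max_{c\in\cQ}G\cdot c/\sqrt d.\label{ury}
\end{align}
If $\psi$ has correlations $c$, then $G\cdot c/\sqrt d=\E_x\psi H$.

We also use hypercontractivity \cite{OD}. A polynomial $Y$ of degree $\ell$ in independent uniform signs or standard Gaussians satisfies
\begin{equation}\label{hyp}
\|Y\|_q\le(q-1)^{\ell/2}\|Y\|_2\quad(q\ge2),\qquad \|Y\|_2\le e^\ell\|Y\|_1 .
\end{equation}
The orthonormal Hermite polynomials are denoted by $\chi_\ell$. The inequalities of Han, Hoeffding and Azuma and Gaussian concentration are used in their standard forms \cite{BLM}.

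Finally, the gauge $\|c\|_\cP=\inf\{t>0:c\in t\cP\}$ is subadditive and positively homogeneous. Identify $c$ with the polynomial $c(x)=\sum_Sc_Sx_S$. By convex duality and (\ref{hyp}),
\begin{equation}\label{gauge}
\|c\|_\cP=\sup\{-\E_x\,p(x)c(x):\ p\ge0,\ \deg p\le m,\ \E_xp=1\}\le e^m|c| .
\end{equation}

\section{General upper bounds}

\begin{lemma}\label{count}
Outside $\cP$ one has $\alpha_c=0$, and on $\cP$ one has $K\alpha_c\ge2$. If $K\alpha_c(c)>a>2$, then $c\in\cQ_{h(1/a)}$.
\end{lemma}

\begin{proof}
The first claim holds because $\cP$ is closed. By Cover's theorem \cite{Co} and sign symmetry, a perceptron realizes a given list of $P$ outputs with probability $2^{1-P}\sum_{j<n}\binom{P-1}j$. At load below $2$ this tends to one, so any array $(\tau^i_k)$ chosen in advance can be realized.

At load $a'>a$ the probability is $\exp(P[h(1/a')-\log2]+o(P))$. At most $2^{KP}\exp(-P\E_x\psi\log\psi)$ arrays have rows with empirical density $\psi$, and the number of empirical densities is polynomial in $P$. Hence, with high probability, every realizable $\psi$ has relative entropy at most $Kh(1/a)$. The last claim follows because $\cQ_{h(1/a)}$ is closed.
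\end{proof}

The Gibbs variational principle gives $\beta\E_x\psi H\le\E_x\psi\log\psi+\log\E_xe^{\beta H}$. The last term has mean at most $\beta^2/2$. Taking $\beta=\sqrt{2RK}$ in (\ref{ury}), we obtain
\begin{equation}\label{QR}
\rad\cQ_R\le(1+o(1))\sqrt{2RK}.
\end{equation}
If $a>a(\gamma)$, then $h(1/a)<\gamma^2/2$. By (\ref{polar}) and (\ref{QR}), $\gamma\sqrt K\theta\notin\cQ_{h(1/a)}$ with high probability. This proves the upper bound in Theorem \ref{t2}.

Next we show that
\begin{equation}\label{upper}
\rad\cP\le(\gamma_*+o(1))\sqrt K .
\end{equation}
In regime (I) this is (\ref{ury}). In regime (II), triangulate $\cP$ using only its vertices. A barycentric coordinate of a uniform point in a $d$-simplex exceeds $t$ with probability $(1-t)^d$. So on at least half of each simplex all coordinates are at most $3\log d/d$. At such points
\[
D(c)\le\log(2^K\cdot3\log d/d)=K[\log2-h(\mu)]+o(K),
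\]
and (\ref{QR}) gives (\ref{upper}).

By (\ref{polar}) and (\ref{upper}), Theorem \ref{t1} is reduced to the statement
\begin{equation}\label{goal}
\Pr(\gamma\sqrt K\theta\in\cP)\to1\qquad\text{for }\gamma<\gamma_*,
\end{equation}
which is proved in sections 5 and 6. Together with Lemma \ref{count}, it also gives the bound $K\alpha_c\ge2$ in Theorem \ref{t2}.

\begin{proof}[Proof of Theorem \ref{t3}, given Theorem \ref{t1}]
Let $R=h(1/a)<\log2$. By Lemma \ref{count} it suffices to show that $\limsup K^{-1/2}\rad\cQ_R<\gamma_*$. In regime (II) with $\mu=0$ this is (\ref{QR}).

In regime (I), consider the Gibbs measure $\langle\cdot\rangle$ proportional to $e^{\beta H_m}$, with $\beta=b\sqrt K$ and $b\ge2$. Let $\Sigma$ be its Shannon entropy and $q=x\cdot x'/K$ the overlap of two replicas. Gaussian integration by parts gives
\[
\beta\big(1-\E\langle q^m\rangle+O(1/K)\big)=\E\langle H_m\rangle\le\sqrt{2K\log2}.
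\]
Hence $\E\langle1-|q|\rangle\le2/b$ for large $K$. Given $x'$, the replica $x$ is specified by a sign and by $K(1-|q|)/2$ disagreeing coordinates. Subadditivity and concavity of the entropy therefore give $\E\Sigma\le\log2+Kh(1/b)$.

If $\psi$ has relative entropy at most $RK$, then
\[
\beta\E_x\psi H_m+K(\log2-R)\le\log\sum_xe^{\beta H_m(x)}\le\beta\max H_m+\Sigma .
\]
Choose $b$ with $h(1/b)<\log2-R$ and apply (\ref{ury}).
\end{proof}

\section{Fixed $m$}

The required distribution will be a small correction of a Gibbs measure averaged over perturbations of its couplings. Let $G'=(G_S)_{|S|=m}$, and let $F(G')=\langle\phi(x)\rangle\in\cP$ for the Gibbs measure just introduced. Write $F=\sum_\ell F^{(\ell)}$ for its Hermite expansion. For fixed $\rho\in(0,1)$ and an independent copy $G''$ of $G'$, convexity gives
\begin{equation}\label{smooth}
\sum_\ell\rho^\ell F^{(\ell)}(G')=\E_{G''}F\big(\rho G'+\sqrt{1-\rho^2}\,G''\big)\in\cP .
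\end{equation}
The map $F$ commutes with permutations of the units and with the sign changes $G_S\mapsto x_SG_S$. Consequently $F^{(0)}=0$ and $F^{(1)}$ is a multiple of $G'$. Pairing with $G'$ identifies the multiple:
\begin{equation}\label{lin}
F^{(1)}=\E\langle H_m\rangle\,\frac{G'}{\sqrt{d_m}},\qquad
\E\langle H_m\rangle\ge\Big(E_m-\frac{\log2}b-o(1)\Big)\sqrt K .
\end{equation}

Let $W_{j,\ell}=\sum_{|S|=j}\E(F_S^{(\ell)})^2=\sum_{|S|=j}|\E\nabla^\ell F_S|^2/\ell!$.

\begin{lemma}\label{weights}
For $\ell\ge1$ and $j\le m$,
\[
W_{j,\ell}\le(\ell K)^{j/2}\big(4\beta^2\ell^{1+m/2}d_m^{-1/2}\big)^\ell .
\]
\end{lemma}

\begin{proof}
Put $\phi_j(x)=(x_S)_{|S|=j}$ and $u=\phi_m/\sqrt{d_m}$. Differentiating a Gibbs average over $r$ replicas inserts the factor $\beta[u(x^1)+\dots+u(x^r)-r\,u(x^{r+1})]$. Thus $\E\nabla^\ell\langle\phi_j\rangle$ is a linear combination of tensors
\[
\E\langle\phi_j(x^1)\otimes u(x^{r_1})\otimes\dots\otimes u(x^{r_\ell})\rangle,
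\]
with coefficients of total absolute value at most $(2\beta)^\ell\ell!$.

The squared norm of such a tensor is the mean of
\[
\big(\phi_j(x^1)\cdot\phi_j(y^1)\big)\prod_{s=1}^\ell u(x^{r_s})\cdot u(y^{r_s}),
\]
where the $y^r$ are replicas of an independent system. By the sign symmetry each product $x^ry^r$ is uniform on the cube, whatever the temperature. H\"older's inequality with exponent $\ell+1$ and (\ref{hyp}) bound the mean by $(\ell K)^{j/2}(\ell^{m/2}d_m^{-1/2})^\ell$. Now use $\ell!\le\ell^\ell$.
\end{proof}

The terms of (\ref{smooth}) with $\ell>\log^2K$ have total mean square at most $d\rho^{2\log^2K}=o(1)$. For smaller $\ell$, Lemma \ref{weights} gives
\[
W_{j,\ell}\le(C\ell)^{C\ell}K^{(j-(m-2)\ell)/2}.
\]
So the terms with $\ell\ge2$ and $j<(m-2)\ell$ also have total mean square $o(1)$. By (\ref{gauge}) all these terms are negligible in the gauge.

For $m\ge5$ nothing else remains. For $m=3,4$ the only further terms are
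\begin{equation}\label{border}
(m,j,\ell)=(4,4,2),\quad(3,2,2),\quad(3,3,3),
\end{equation}
since $(3,3,2)$ vanishes by the sign symmetry. They have $W_{j,\ell}=O(1)$. Appendix A shows that their gauge, with either sign, nevertheless tends to zero in probability. It shows the same for the part of $\sqrt K\theta$ of order below $m$.

It follows from (\ref{smooth}) that $\|\rho F^{(1)}\|_\cP\le1+o(1)$ in probability. Since $|G|^2/d_m\to1$, (\ref{lin}) yields
\[
\|\gamma\sqrt K\theta\|_\cP\le\frac{\gamma}{\rho\,(E_m-b^{-1}\log2)}+o(1)
\]
in probability. Taking $b$ large and $\rho$ near one proves (\ref{goal}) in regime (I).

\section{$m\to\infty$}

Assume (II) and $\gamma<\gamma_*$. We now start from the uniform distribution on a high level set of $H$. Let $u=\gamma\sqrt K+1$, let $p$ be the probability that a standard Gaussian exceeds $u$, and put
\[
f=p^{-1}\mathbf 1_{[u,\infty)}=\sum_\ell f_\ell\chi_\ell .
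\]
Then $f_0=1$, $f_1=u+O(1/u)$ and $p=e^{-\gamma^2K/2+o(K)}$. The condition $\gamma<\gamma_*$ says precisely that $d2^{-K}/p$ is exponentially small.

Split the expansion at $L=\lceil K/\sqrt m\rceil=o(K)$, and let $g=\sum_{\ell\ge L}f_\ell\chi_\ell$. For $1\le\ell<L$, H\"older's inequality and (\ref{hyp}) with $q=K/\ell$ give
\begin{equation}\label{fl}
|f_\ell|\le p^{-\ell/K}(K/\ell)^{\ell/2}\le(4K/\ell)^{\ell/2}.
\end{equation}
Put $A_\ell=K^3(8K/\ell)^{2\ell}$, so that $\sum_{1\le\ell<L}A_\ell=e^{o(K)}$. Call $z$ {\it $\delta$-balanced} if it has at least $\delta K$ entries of each sign. The following estimates are proved in appendix B.

\begin{lemma}\label{est}
For large $K$:
\begin{itemize}
\item[(a)] For each $\delta>0$ there is $c_\delta>0$ such that $|\kappa(z)|\le e^{-c_\delta m}$ for all $\delta$-balanced $z$.
\item[(b)] $\sum_{2\le\ell<L}A_\ell\,d\,\E_z|\kappa|^{\ell+1}\le K^{-3}$.
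\item[(c)] If $2^{-K}\le V\le p$, $\max_y|v_y|\le V$ and $\sum_yv_y^2\le V$, then for each fixed even $q$, uniformly in $v$,
\[
\Big\|\sum_yv_y\,g(H(y))\Big\|_q\le e^{o(K)}\sqrt{V/p}.
\]
\end{itemize}
\end{lemma}

We apply the lemma to $2^{K+1}$ coefficient vectors. With $Y_\ell=\sum_yv_y\chi_\ell(H(y))$, they are
\begin{align*}
v_y&=d2^{-K}\kappa(xy)&&(x\in\{\pm1\}^K),&V&=d2^{-K},&\E Y_\ell^2&=d\,\E_z\kappa^{\ell+1},\\
v_y&=2^{-K}y_S&&(S\subset\{1,\dots,K\}),&V&=2^{-K},&\E Y_\ell^2&=\widehat{\kappa^\ell}(S).
\end{align*}
The first family evaluates the projection onto degrees $1,\dots,m$ at the point $x$. The second evaluates Fourier coefficients.

By (\ref{hyp}) with $q=K/\ell$, the maximum of $|Y_\ell|/\|Y_\ell\|_2$ over both families has mean at most $(16K/\ell)^{\ell/2}$. With probability $1-L/K$ or more, it is at most $K$ times this bound for all $1\le\ell<L$. We combine this with (\ref{fl}) and the Cauchy--Schwarz inequality, and we apply Markov's inequality to (c) with $q$ large. For every fixed $\epsilon>0$, with high probability and for all these $v$, we obtain
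\begin{equation}\label{unif}
\Big(\sum_{\ell_0\le\ell<L}f_\ell Y_\ell\Big)^2\le\sum_{\ell_0\le\ell<L}A_\ell\,\E Y_\ell^2\quad(\ell_0=1,2),\qquad
\Big|\sum_yv_yg(H(y))\Big|\le e^{\epsilon K}\sqrt{V/p}.
\end{equation}

Consider the error $r=\Pi f(H)-1-f_1H$. Since $d\kappa$ is an integer, $|\kappa|^\ell\le d|\kappa|^{\ell+1}$, so (b) controls the constant term of $r$ as well. For small $\epsilon$, (\ref{unif}) and (b) give $\max_x|r(x)|\le1/K$. Define
\[
\psi_*=1-t+t\,\big(f(H)-r\big),\qquad t=\frac{\gamma\sqrt{Kd}}{f_1|G|}.
\]
With high probability $1-t$ is positive and of order $K^{-1/2}$, so $\psi_*\ge0$. Moreover $\Pi\psi_*=1+tf_1H$. Thus $\psi_*$ is a density whose correlations are exactly $\gamma\sqrt K\theta$. This proves (\ref{goal}) and completes the proofs of Theorems \ref{t1} and \ref{t3}.

We record what the next section needs. The density $\psi=f(H)/\E_xf(H)$ satisfies $\|\psi-\psi_*\|_1=O(K^{-1/2})$. By (\ref{unif}), for $S\ne\emptyset$,
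\begin{equation}\label{four}
\hat\psi(S)^2\le2^{-K}e^{(\gamma^2/2+3\epsilon)K}+w(S),\qquad
w(S)=3\sum_{1\le\ell<L}A_\ell\widehat{\kappa^\ell}(S)\ge0 .
\end{equation}
Let $z$ have independent entries of fixed mean $\rho\in(0,1)$. If $m/\log K\to\infty$, then
\begin{equation}\label{noise}
\sum_S\rho^{|S|}w(S)=3\,\E\sum_{1\le\ell<L}A_\ell\kappa(z)^\ell\longrightarrow0 .
\end{equation}
Indeed, for small $\delta$ the vector $z$ is $\delta$-balanced except with exponentially small probability, and $\sum A_\ell=e^{o(K)}$. On balanced $z$, part (a) makes $|\kappa|$ smaller than any power of $K$.

\section{Attaining the counting bound}

The next proposition is a deterministic criterion for a distribution of internal representations to be storable.

\begin{proposition}\label{store}
Let $a>2$ and $0\le R<h(1/a)$. There are $\rho\in(0,1)$, $\delta>0$ and $K_0$ with the following property for $K\ge K_0$. Let $\psi,\psi_*$ be densities with $\|\psi-\psi_*\|_1\le\delta$, and suppose that for some $w\ge0$
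\[
\hat\psi(S)^2\le2^{-K}e^{RK}+w(S)\quad(S\neq\emptyset),\qquad\sum_S\rho^{|S|}w(S)\le\delta .
\]
Then the load $a$ is admissible for the correlations of $\psi_*$.
\end{proposition}

For $2<a<a(\gamma)$ we may take $R=\gamma^2/2+3\epsilon$ with $\epsilon$ small. By (\ref{four}) and (\ref{noise}), the proposition then completes the proof of Theorem \ref{t2}.

We first find approximate solutions with a probability that is exponentially small, but at a very small rate. Concentration then makes them typical, and the following lemma, proved in appendix C, makes them exact. Here $\Xi$ is the $P\times n$ input matrix of one perceptron, and $(\cdot)_-$ is the negative part.

\begin{lemma}\label{repair}
Let $a>2$, $0<r<1$ and $s>0$. There is $\omega>0$ such that the following holds with probability tending to one, simultaneously for all $J\in\R^n$ and $y\in\{\pm1\}^P$. If $\lambda=\Xi J$ has at most $rn$ entries of modulus below $s$, and $|(y\lambda)_-|\le\omega\sqrt P$, then $y=\sgn(\Xi J')$ for some $J'$.
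\end{lemma}

\begin{proof}[Proof of Proposition \ref{store}]
{\it Constants.} Choose $0<r_0<r_1<r_2<1$ and $R'$ with $R<R'<h(r_0/a)$. Choose $s>0$ so that a standard Gaussian has modulus below $2s$ with probability less than $(r_1-r_0)/a$. Take $\omega$ from Lemma \ref{repair} with $r=r_2$. Choose $\eta\in(0,1/4)$ so that, with high probability, the $4\eta P$ largest squares among $P$ independent standard Gaussians sum to at most $\omega^2P/4$. Put $\rho=(1-2\eta)^2$, and take $\delta>0$ with
\[
\delta\le\eta/4,\qquad 3\sqrt\delta\le\omega/2,\qquad 9a\delta/s^2\le r_2-r_1 .
\]
None of these constants depends on $K$.

{\it Many output lists for one perceptron.} Let $n_0=\lfloor r_0n\rfloor$ and consider couplings $(1,j,0,\dots,0)$ with $j\in\R^{n_0}$. For each set $A$ of $n_0$ patterns there is almost surely a unique $j_A$ whose fields vanish on $A$. Let $\lambda^A$ be the vector of fields of the corresponding coupling, normalized to unit length. Outside $A$ put $y(A)=\sgn\lambda^A$.

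The affine function $j_1-(j_A)_1$ is a linear combination of the fields of the patterns in $A$, almost surely with nonzero coefficients. On $A$, let $y(A)$ be the signs of these coefficients. Then $j_A$ is the unique minimizer of $j_1$ on the closed cell with signs $y(A)$, so $A\mapsto y(A)$ is injective. This is the classical count of cells by their lowest vertices. The construction commutes with permutations and sign changes of the patterns.

Outside $A$ the entries of $\lambda^A$ are independent standard Gaussians. Call $A$ {\it regular} if $\lambda^A$ has at most $r_1n$ entries of modulus below $2s$, and its $4\eta P$ largest squares sum to at most $\omega^2P/4$. A given $A$ is regular with probability tending to one.

{\it A random array.} Independently for each $k$, choose $A_k$ uniformly and flip each entry of $y(A_k)$ independently with probability $\eta$. These columns form a $P\times K$ array $y$, with law $\pi$ given the inputs. Write $\pi(y_B)$ for the marginal probability of the rows in $B$. Call $y$ {\it good} if each column differs in at most $3\eta P/2$ places from some $y(A)$ with $A$ regular for that perceptron, and if
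\begin{equation}\label{spread}
\pi(y_B)\le e^{-R'K|B|}\qquad\text{for all }B\text{ with }|B|\ge P/K^2 .
\end{equation}
Appendix C shows that (\ref{spread}) has probability at least $3/4$ when $K$, and then $P$, is large. So $y$ is good with probability at least $1/2$.

{\it Second moment.} Let $\sigma$ be an array of independent uniform signs, and $\zeta$ an array of independent signs equal to $-1$ with probability $\eta$. Let $\mathcal A$ be the event that $y$ is good, that each column of $\zeta$ has at most $3\eta P/2$ minus signs, and that the empirical law of the rows of $\sigma y\zeta$ is within $\eta/4$ of $\psi$ in total variation. Define a function of the inputs and of $\sigma$ by
\[
Z=\E_{y,\zeta}\Big[\mathbf 1_{\mathcal A}\prod_{i=1}^P\psi(\sigma^iy^i\zeta^i)\Big].
\]
In the average over $\sigma$, the weight makes the rows of $\sigma y\zeta$ independent with density $\psi$. Hence $\E Z\ge1/3$ for large $P$.

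For an upper bound on $Z$, keep only the condition that $y$ is good. The average over $\zeta$ multiplies $\hat\psi(S)^2$ by $\rho^{|S|}$. By Parseval's identity in $\sigma$, the mean square of this upper bound is a polynomial with nonnegative coefficients in the numbers $\rho^{|S|}\hat\psi(S)^2$. We may therefore replace them by the larger numbers
\[
\mathbf 1_{S=\emptyset}+2^{-K}e^{RK}+\rho^{|S|}w(S).
\]
These are the Fourier coefficients of a function of $z$ with modulus at most $1+\delta+e^{RK}\mathbf 1_{z=(1,\dots,1)}$. With $y'$ an independent sample from $\pi$, we obtain
\begin{align*}
\E_\sigma Z^2&\le\E_{y,y'}\Big[\mathbf 1_{y\text{ good}}\prod_i\big(1+\delta+e^{RK}\mathbf 1_{y^i=y'^i}\big)\Big]\\
&\le(1+\delta)^P\sum_Be^{RK|B|}\,\E_y\big[\mathbf 1_{y\text{ good}}\,\pi(y_B)\big]\\
&\le(1+\delta)^P\Big[\big(1+e^{-(R'-R)K}\big)^P+e^{P(h(K^{-2})+R/K)}\Big].
\end{align*}
The two terms come from $|B|\ge P/K^2$ and from $|B|<P/K^2$. For large $K$ and $P$ it follows that $\Pr(Z>0)\ge e^{-2\delta P}$.

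{\it From rare to typical.} Suppose $Z>0$, and pick $y,\zeta$ in $\mathcal A$. Changing at most $\eta P$ rows of $\sigma y\zeta$ gives an array $\tau$ whose empirical law is within $2^K/P$ of $\psi_*$. Column $k$ of $\tau$ differs in at most $4\eta P$ places from $\sigma_ky(A)$ for some regular $A$. So for the inputs $\sigma^i_k\xi^i_k$ there are unit couplings whose fields $\lambda_k$ have at most $r_1n$ entries of modulus below $2s$ and satisfy $|(\tau_k\lambda_k)_-|\le\omega\sqrt P/2$.

These inputs are again standard Gaussian. The set of inputs for which such an array and such couplings exist thus has measure at least $e^{-2\delta P}$. By Gaussian concentration, with probability tending to one the actual inputs lie within Euclidean distance $3\sqrt{\delta P}$ of a point of this set. Use the array and couplings of that point. Each $\lambda_k$ moves by at most $3\sqrt{\delta P}$. By the choice of $\delta$, it still has at most $r_2n$ entries of modulus below $s$, and $|(\tau_k\lambda_k)_-|\le\omega\sqrt P$. Lemma \ref{repair} now realizes every column of $\tau$ exactly.
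\end{proof}

\section{Conclusions}

In the two regimes considered, one number $\gamma_*$ fixes both the volume of the space of possible correlations and its extent in a generic direction. For $m/\log K\to\infty$ and $m/K\to\mu<1/2$ the capacity is known along such a direction on both sides of the threshold. It decreases according to $h(1/K\alpha_c)=\gamma^2/2$ and drops to zero beyond $\gamma_*$. The last value $a_*$ of the load obeys
\[
h(\mu)+h(1/a_*)=\log2 .
\]
This is a quantitative form of the balance, discussed in \cite{MEK}, between the complexity of the correlations and the division of labour. At the edge of the allowed region a gain over the load $2$ remains only when $\mu>0$.

Several cases are left open. For $m=O(\log K)$ and $\gamma<\gamma_*$ we have only the two bounds of Theorem \ref{t2}. The range $\mu\ge1/2$ is not covered. The permutation symmetric correlations of \cite{MEK} are not generic. Lemma \ref{count} and Proposition \ref{store} can be applied to them, but the three theorems do not determine their capacity.

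\section{Appendix A}

Here $m$ is fixed, and we remove the terms left over in section 5. A Hermite monomial in the $G_S$ corresponds to a hypergraph with possibly repeated edges. Under $G_S\mapsto x_SG_S$ it is multiplied by $x_\partial$, where the boundary $\partial$ is the set of vertices of odd degree. For an isomorphism type $T$, let $Q_T$ be the sum of all monomials of that type, normalized to unit variance. Let $e_T$ be the vector whose polynomial is $e_T(x)=Q_T((x_SG_S)_S)$.

\begin{lemma}\label{absorb}
If $T$ is connected and its boundary has $j$ vertices, $m/2<j\le m$, then $\E\|{\pm}e_T\|_\cP\to0$.
\end{lemma}

\begin{proof}
Let $T$ have $\ell$ edges and $v$ vertices. Write $Q_T=I_\ell(t)$ as a multiple Wiener integral. The nonzero entries of the symmetric tensor $t$ are of order $K^{-v/2}$. Split the edges of $T$ into two nonempty groups, covering $v_1$ and $v_2$ vertices. Connectedness gives $v_1+v_2\ge v+1$. The corresponding part of $t$, viewed as a matrix, has $O(K^{v-v_1})$ nonzero entries per row and $O(K^{v-v_2})$ per column. Its operator norm is therefore $O(K^{-1/2})$. Hence all partial contractions of $t$ with itself tend to zero in norm.

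By the product formula for Wiener integrals \cite{NP}, for each fixed $k\ge2$,
\[
\chi_k(Q_T)=I_{k\ell}(t^{\otimes k})/\sqrt{k!}+o(1)\qquad\text{in }L^2 .
\]
The part of $t^{\otimes k}$ in which the $k$ copies of $T$ are not vertex disjoint has squared norm $O(1/K)$. The other monomials have boundary of size $kj>m$. Thus $\E\|\Pi\chi_k(e_T)\|_2^2\to0$, where $\chi_k(e_T)$ is regarded as a function of $x$.

There are nonnegative polynomials $1+\sum_{k\ge1}q_k\chi_k$ with $q_1$ arbitrarily large, for instance normalized squares of Taylor polynomials of $s\mapsto e^{bs}$ with $b$ large. Evaluate one at $\pm e_T(x)$ and average it against any $p$ from (\ref{gauge}). The result is nonnegative and $\|p\|_2\le e^m$, so
\[
q_1\|{\pm}e_T\|_\cP\le1+e^m\sum_{k\ge2}|q_k|\,\|\Pi\chi_k(e_T)\|_2 .
\]
Take expectations, let $K\to\infty$, and then let $q_1\to\infty$.
\end{proof}

By the symmetries of $F$, each term in (\ref{border}) is a finite sum $\sum_Tb_Te_T$ with $\sum_Tb_T^2=W_{j,\ell}=O(1)$. In each case $j>m/2$. Two edges with boundary of size at most $m$ must intersect, so Lemma \ref{absorb} covers $\ell=2$.

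For $(3,3,3)$, a disconnected type has an isolated edge. This edge accounts for the whole boundary, so the other two edges coincide. For this type $e_T=YG'/\sqrt{d_m}+o(1)$ in mean square, where $Y=d_m^{-1/2}\sum_{|S|=3}\chi_2(G_S)$ has unit variance. Lemma \ref{absorb} for a single edge shows that its gauge tends to zero in probability.

Finally, the part of $\sqrt K\theta$ of order $m-1$ is a multiple of $e_T$, bounded in probability, where $T$ is a single edge of size $m-1>m/2$. The parts of lower order have length $O(K^{-1/2})$ in probability and are covered by (\ref{gauge}).

\section{Appendix B}

We prove Lemma \ref{est}.

{\it Part (a).} Form $\lceil\delta K\rceil$ disjoint pairs, each containing a plus and a minus coordinate of $z$. If $S$ contains exactly one element of some pair, exchange that element with its partner in the first such pair. This is an involution which preserves $|S|$ and reverses $z_S$. So $|\kappa(z)|$ is at most the fraction of sets that split no pair.

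A set that contains each coordinate independently with probability $j/K\le1/2$ splits no pair with probability at most $e^{-\delta j}$. Conditioning on $|S|=j$ costs a factor $O(\sqrt j)$. Since $m\le K/2$, the sets with $|S|<m/2$ form a fraction $e^{-\Omega(m)}$ of all $d$ sets. This proves (a).

{\it Part (b).} Suppose first that $m\ge\log^2K$. Fix $\delta$ with $h(\delta)+h(\mu)<\log2$. On $\delta$-balanced $z$ we have $|\kappa|\le K^{-20}$, hence $\sum_{\ell\ge2}A_\ell|\kappa|^{\ell-1}=O(K^{-13})$. As $d\,\E_z\kappa^2=1$, these $z$ contribute $O(K^{-13})$. The other $z$ contribute at most $e^{o(K)}d\,2^{-K}e^{Kh(\delta)}$, which is exponentially small.

Now let $m<\log^2K$ and put $s=\ell m/K$. If $\ell\ge2$ and $s\le2^{-16}$, then (\ref{hyp}) and $d\ge(K/m)^m$ give
\[
d\,\E_z|\kappa|^{\ell+1}\le\ell^ms^{m(\ell-1)/2}\le(2s^{1/4})^{m\ell}\le s^{3m\ell/16}.
\]
For large $m$ also $A_\ell=K^3(8m/s)^{2\ell}\le K^3s^{-m\ell/16}$. The product is at most $K^3s^{sK/8}\le K^3(2m/K)^{m/4}$, which is smaller than any power of $K$. At the largest $\ell$ with $s\le2^{-16}$, the displayed bound is $e^{-\Omega(K)}$. Since $|\kappa|\le1$, it persists for all larger $\ell$, where it beats $\sum A_\ell=e^{o(K)}$.

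{\it Part (c).} By (\ref{fl}) and (\ref{hyp}), $\|f-g\|_s\le e^{o(K)}$ for each fixed $s\ge1$. Hence
\begin{equation}\label{gm}
\E|g|^s\le e^{o(K)}p^{1-s}.
\end{equation}
Fix a small $\delta>0$. Greedy colouring splits the cube into at most $2e^{Kh(\delta)}$ classes such that $yy'$ is $\delta$-balanced for distinct $y,y'$ in one class. Within a class, distinct values of $H$ have correlation at most $\eta_0=e^{-c_\delta m}$ in modulus. Expand the $q$-th moment of the sum over one class.

Suppose some point occurs only once in a term. The projection of its Gaussian value onto the span of the others has norm at most $C_q\eta_0$. As $g$ has no Hermite component below $L$, its conditional expectation given the others has $L^2$ norm at most $(C_q\eta_0)^L\|g\|_2$. All such terms together contribute at most $e^{O(K)}(C_q\eta_0)^L$. This is smaller than every exponential in $K$, because $mL/K\to\infty$.

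In the remaining terms, distinct points $y_1,\dots,y_r$ occur with multiplicities $s_1,\dots,s_r\ge2$ summing to $q$. Their covariance matrix tends to the identity. So the density of their Gaussian values with respect to independent ones is bounded in every fixed $L^{q'}$. H\"older's inequality with $q'$ arbitrarily large and (\ref{gm}) give
\[
\E\prod_i|g(H(y_i))|^{s_i}\le e^{o(K)}\prod_ip^{1-s_i}.
\]
Since $\sum_y|v_y|^{s_i}\le V^{s_i-1}$, these terms sum to at most $e^{o(K)}(V/p)^{q-r}\le e^{o(K)}(V/p)^{q/2}$. Sum over the classes by the triangle inequality in $L^q$, and let $\delta\to0$.

\section{Appendix C}

{\it Proof of Lemma \ref{repair}.} We use that vectors in the kernel of $\Xi^T$ are well spread, as in Kashin's theorem \cite{Pi}. Let $k=\lfloor(1+r)n/2\rfloor$. With high probability $\|\Xi\|\le3\sqrt P$. For a fixed unit vector $v$ and $0<\epsilon<1$, we have $\Pr(|\Xi^Tv|\le4\epsilon\sqrt P)\le(C\epsilon)^n$, where $C$ depends on $a$. The unit vectors with at most $k$ nonzero entries have an $\epsilon$-net of size $2^P(3/\epsilon)^k$. For small fixed $\epsilon$, a union bound therefore shows that with high probability $|\Xi^Tv|\ge\epsilon\sqrt P\,|v|$ for all $v$ with at most $k$ nonzero entries.

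Suppose $y$ cannot be realized. By Gordan's theorem of the alternative there is a unit vector $v$ with $\Xi^Tv=0$ and $y_iv_i\ge0$ for all $i$. Let $B$ index its $k$ entries of largest modulus. Then $\epsilon|v_B|\le3|v_{B^c}|$, so $|v_{B^c}|\ge\epsilon/4$. Every entry in $B$ thus has modulus at least $\epsilon/(4\sqrt P)$. At least $k-rn$ of these entries have $|\lambda_i|\ge s$. Hence
\[
0=v\cdot\lambda=\sum_i|v_i||\lambda_i|-2\sum_i|v_i|(y_i\lambda_i)_-
\ge\frac{(k-rn)\,s\,\epsilon}{4\sqrt P}-2\omega\sqrt P .
\]
For small $\omega$ the right side is positive, a contradiction.

\medskip
{\it Proof of (\ref{spread}).} Let $\pi_k$ be the law of column $k$ given the inputs, and put $I_k(B)=-\log\pi_k(y_{k,B})$. Then $-\log\pi(y_B)=\sum_kI_k(B)$. Because of the independent flips,
\[
0\le I_k(B\cup\{i\})-I_k(B)\le M:=\log(1/\eta).
\]
Let $\bar I_k(b)$ be the average of $I_k(B)$ over $|B|=b$. It increases with $b$.

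Independent flips do not decrease entropy, so $\pi_k$ has entropy at least $\log\binom P{n_0}=Ph(r_0/a)+o(P)$. By Han's inequality, $\E\bar I_k(b)\ge b\,[h(r_0/a)-o(1)]$. The variables $\bar I_k(b)/b$ are independent in $k$ and lie in $[0,M]$. Fix $R''$ with $R'<R''<h(r_0/a)$. Apply Hoeffding's inequality on a sufficiently fine geometric grid of $O(\log K)$ values of $b$, and use monotonicity between them. With probability close to one for large $K$,
\[
\sum_k\bar I_k(b)\ge R''Kb\qquad\text{for all }b\ge P/K^2 .
\]

The joint law of the set functions $I_k$ is unchanged if each is composed with its own independent uniform permutation of the patterns. This operation also leaves $\bar I_k$ unchanged. Condition on the functions, fix $B$ with $|B|=b$, and reveal the $Kb$ images of its elements one at a time. Exchanging one element of a set changes $I_k$ by at most $M$, so the martingale increments are bounded by $M$. By Azuma's inequality, the sum over $k$ falls below its mean by $(R''-R')Kb$ with probability at most
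\[
\exp\big(-(R''-R')^2Kb/2M^2\big).
\]
There are at most $(eK^2)^b$ sets of size $b\ge P/K^2$. For large $K$ the union bound tends to zero as $P\to\infty$, which proves (\ref{spread}).

\end{document}
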